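# Hill's estimator as the best unbiased estimator in the two-parameter Pareto model: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a Pareto sample with both parameters unknown, Hill's estimator of the reciprocal tail index has the smallest variance among all unbiased estimators, linear or not, based on the $r\ge 2$ largest observations. We give a short proof of this theorem of Aban and Meerschaert, and of its companion for the location parameter on the logarithmic scale. One change of variables replaces both the matrix calculations and the completeness argument.

*Keywords:* Hill's estimator; Heavy tails; Order statistics; Minimum variance; Lack of memory

## 1. Introduction

The basic model for a heavy tail is the Pareto law $P(X>x)=Cx^{-\alpha}$, $x\ge C^{1/\alpha}$, where $\alpha,C>0$. Taking logarithms turns it into a shifted exponential law with scale $\sigma=\alpha^{-1}$ and location $\mu=\alpha^{-1}\ln C$. If $X_{(1)}<\cdots<X_{(n)}$ is an ordered sample and $2\le r\le n$, the estimator of Hill (1975), in its unbiased form, is

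$$
\hat\alpha_{\mathrm H}^{-1}=\frac1{r-1}\sum_{i=n-r+2}^{n}\bigl(\ln X_{(i)}-\ln X_{(n-r+1)}\bigr). \tag{1.1}
$$

Aban and Meerschaert (2004, Theorems 2.5 and 3.1) computed the best linear unbiased estimators (BLUE) of $\mu$ and $\sigma$ from the $r$ largest exponential order statistics, and showed that they are the unique uniformly minimum variance unbiased estimators (UMVUE). For Pareto data, the estimator of $\sigma$ is (1.1). Their first theorem rests on an explicit Cholesky factorization and several matrix products. Their second rests on sufficiency, the distribution of the sufficient statistic, and a measure-theoretic argument for its completeness.

The linear problem goes back to Sarhan (1955), and short solutions are known. Balakrishnan and Rao (1997) avoid inverting the covariance matrix, and Bhattacharya et al. (2018) use independent spacings to find the BLUE of $\alpha^{-1}$, with or without trimming. The harder part is the comparison with nonlinear estimators, and the proofs known to us all go through completeness. See Lehmann and Scheffé (1955) for full samples, Epstein and Sobel (1954) for right censored samples, and Balakrishnan et al. (2001) for UMVUEs under progressive censoring. Kagan et al. (2013) derive the full-sample case from a general theorem on joint completeness.

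In this paper, we prove both theorems at once, without matrix calculations, sufficiency or completeness. Three ingredients are classical:

- the representation of exponential order statistics by independent spacings (Rényi, 1953);
- the principle that an unbiased estimator is optimal if it is uncorrelated with all unbiased estimators of zero (Lehmann and Scheffé, 1950);
- the device of differentiating an unbiasedness equation to check this condition (Rao, 1973, Section 5a).

The step that we have not found elsewhere uses lack of memory to deal with the censored observations. Conditioning one of the first $n-r+1$ spacings to exceed a given level merely shifts $\mu$, so an unbiased estimator of zero must be uncorrelated with that spacing. Sections 2 and 3 contain the whole proof. Section 4 records some by-products.

## 2. Linear unbiased estimators

In this section, we express the estimators in terms of independent spacings. Let $X_1,\dots,X_n$ be independent with

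$$
P_{\mu,\sigma}(X_i>x)=e^{-(x-\mu)/\sigma},\qquad x\ge\mu, \tag{2.1}
$$

where both $\mu\in\mathbb R$ and $\sigma>0$ are unknown. Fix $2\le r\le n$, put $k=n-r+1$, and let $\mathbf X=(X_{(k)},\dots,X_{(n)})'$. An *estimator* is a Borel function of $\mathbf X$. It is *unbiased* if it is integrable, with the required mean, for every $(\mu,\sigma)$. With $a_i=\sum_{j=1}^i(n-j+1)^{-1}$, the estimators of Aban and Meerschaert are

$$
\hat\sigma=\frac1{r-1}\sum_{i=k+1}^n\bigl(X_{(i)}-X_{(k)}\bigr),\qquad \hat\mu=X_{(k)}-a_k\hat\sigma. \tag{2.2}
$$

**Lemma 2.1** (Rényi, 1953). *Under $P_{\mu,\sigma}$ there are independent unit exponential variables $Z_1,\dots,Z_n$ such that*

$$
X_{(i)}=\mu+\sigma\sum_{j=1}^i\frac{Z_j}{n-j+1},\qquad 1\le i\le n. \tag{2.3}
$$

**Proof.** The ordered sample has density $n!\,\sigma^{-n}\exp\{-\sum_i(x_i-\mu)/\sigma\}$ on $\mu<x_1<\cdots<x_n$. Put $x_0=\mu$ and $z_j=(n-j+1)(x_j-x_{j-1})/\sigma$. This maps the region onto $(0,\infty)^n$ with Jacobian $n!\,\sigma^{-n}$, and $\sum_jz_j=\sum_i(x_i-\mu)/\sigma$. The new density is therefore $\exp\{-\sum_jz_j\}$. □

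Write $S=Z_1+\cdots+Z_n$.

**Lemma 2.2.** *The estimators $\hat\mu$ and $\hat\sigma$ are unbiased. For fixed $(\mu,\sigma)$, each is an affine function of $Z_1,\dots,Z_k$ and $S$.*

**Proof.** Insert (2.3) in (2.2). Each $Z_j$ with $j>k$ occurs in $n-j+1$ terms of the sum, so

$$
\hat\sigma=\frac{\sigma}{r-1}\sum_{j=k+1}^nZ_j,\qquad
\hat\mu=\mu+\sigma\sum_{j=1}^k\frac{Z_j}{n-j+1}-a_k\hat\sigma. \tag{2.4}
$$

The first sum has $r-1$ terms and equals $S-Z_1-\cdots-Z_k$. Since $EZ_j=1$, both claims follow. □

## 3. Minimum variance among all unbiased estimators

In this section, we show that no other unbiased estimator does as well as (2.2). Expectations without subscripts refer to a fixed, arbitrary $(\mu,\sigma)$.

**Lemma 3.1.** *Let $U=u(\mathbf X)$ be an unbiased estimator of zero. Then for all $t,z_1,\dots,z_k\ge0$,*

$$
E\bigl[U\,e^{-tS}\,I\{Z_1>z_1,\dots,Z_k>z_k\}\bigr]=0. \tag{3.1}
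$$

**Proof.** Write (2.3) for $k\le i\le n$ as $\mathbf X=\mu\mathbf 1+\sigma L(Z)$, where $L$ is linear and $\mathbf 1$ is a vector of ones. Let $z=(z_1,\dots,z_k,0,\dots,0)\in\mathbb R^n$. Since $z_j=0$ for $j>k$, all coordinates of $L(z)$ are equal, say $L(z)=c\mathbf 1$. The left side of (3.1) is the absolutely convergent integral

$$
\int_{y>z}u\bigl(\mu\mathbf 1+\sigma L(y)\bigr)\,e^{-(1+t)\sum_jy_j}\,dy,
$$

where $y>z$ is meant coordinatewise. The substitution $y=z+w/(1+t)$ turns it into

$$
\frac{e^{-(1+t)\sum_jz_j}}{(1+t)^n}\int_{w>0}u\Bigl((\mu+\sigma c)\mathbf 1+\frac{\sigma}{1+t}L(w)\Bigr)e^{-\sum_jw_j}\,dw .
$$

The last integral is the mean of $U$ at the parameter value $(\mu+\sigma c,\ \sigma/(1+t))$, so it is zero. □

**Theorem 3.2.** *Assume (2.1) with both parameters unknown, and let $2\le r\le n$. For real $p,q$, put $\theta=p\mu+q\sigma$ and $\hat\theta=p\hat\mu+q\hat\sigma$. Every unbiased estimator $\delta$ of $\theta$ based on the $r$ largest order statistics satisfies*

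$$
\operatorname{Var}\delta=\operatorname{Var}\hat\theta+E(\delta-\hat\theta)^2 \tag{3.2}
$$

*at every $(\mu,\sigma)$. In particular, $\hat\mu$ and $\hat\sigma$ are the unique BLUE, and the almost surely unique UMVUE, of $\mu$ and $\sigma$.*

**Proof.** By Lemma 2.2, $U=\delta-\hat\theta$ is an unbiased estimator of zero. If $EU^2=\infty$, both sides of (3.2) are infinite. Otherwise $E|U|S<\infty$ by the Cauchy–Schwarz inequality, and we apply Lemma 3.1 twice.

First let $j\le k$, and take $t=0$, $z_j=s$, and all other $z_i=0$. By Fubini's theorem,

$$
E[UZ_j]=\int_0^\infty E\bigl[U\,I\{Z_j>s\}\bigr]\,ds=0 .
$$

Next take all $z_i=0$. Since $0\le(1-e^{-tS})/t\le S$, dominated convergence gives

$$
E[US]=\lim_{t\downarrow0}\frac{E[U]-E[Ue^{-tS}]}{t}=0 .
$$

Thus $U$ is uncorrelated with $Z_1,\dots,Z_k$ and $S$. By Lemma 2.2 it is uncorrelated with $\hat\theta$, which proves (3.2).

Hence $\operatorname{Var}\delta\ge\operatorname{Var}\hat\theta$, with equality only if $\delta=\hat\theta$ almost surely. Being linear in $\mathbf X$, the estimator $\hat\theta$ is also best among the linear unbiased estimators. Its coefficients are unique because $\mathbf X$ has a density on $\mathbb R^r$. □

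**Corollary 3.3.** *For a Pareto sample with $\alpha$ and $C$ both unknown, and $2\le r\le n$, Hill's estimator (1.1) is the unique UMVUE of $\alpha^{-1}$ based on the $r$ largest observations. It is also the unique BLUE based on their logarithms.*

**Proof.** The logarithms satisfy (2.1), and $(\mu,\sigma)=(\alpha^{-1}\ln C,\alpha^{-1})$ ranges over all of $\mathbb R\times(0,\infty)$. For these data, $\hat\sigma$ is (1.1). □

**Remark 3.4.** Theorem 3.2 also evaluates the generalized least-squares formula of Aban and Meerschaert. By (2.3), $\mathbf X$ has mean $\mathbf A(\mu,\sigma)'$ and covariance matrix $\sigma^2\mathbf B$, where $\mathbf A$ has rows $(1,a_i)$, $k\le i\le n$, and $\mathbf B$ is free of the parameters. The matrix $\mathbf A$ has rank two because $a_k<a_n$, and $\mathbf B$ is positive definite because $\mathbf X$ has a density. Under these conditions, the Gauss–Markov theorem of Aitken (1935) says that the coordinates of $(\mathbf A'\mathbf B^{-1}\mathbf A)^{-1}\mathbf A'\mathbf B^{-1}\mathbf X$ are BLUE. By uniqueness, they are $\hat\mu$ and $\hat\sigma$. The minimum variances can be read off from (2.4):

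$$
\operatorname{Var}\hat\sigma=\frac{\sigma^2}{r-1},\qquad
\operatorname{Var}\hat\mu=\sigma^2\Bigl(\sum_{j=1}^k\frac1{(n-j+1)^2}+\frac{a_k^2}{r-1}\Bigr).
$$

**Remark 3.5.** It is essential that $\mu$ be unknown. If $\mu$ were known, $(X_{(k)}-\mu)/a_k$ would be a second unbiased estimator of $\sigma$, independent of $\hat\sigma$ by (2.3) and (2.4). A suitable weighted average of the two would have smaller variance than $\hat\sigma$.

## 4. Other losses and other estimators

Theorem 3.2 did not require completeness. That property, and with it optimality under every convex loss, also follows from Lemma 3.1. The only further tool is the fact that a finite signed measure on $[0,\infty)$ is determined by its Laplace transform (Feller, 1971, Section XIII.1, applied to the positive and negative parts).

**Theorem 4.1.** *Under the assumptions of Theorem 3.2, the statistic $T=(X_{(k)},\hat\sigma)$ is complete. Moreover, $E\varphi(\hat\theta-\theta)\le E\varphi(\delta-\theta)$ for every unbiased estimator $\delta$ of $\theta$ and every convex $\varphi:\mathbb R\to[0,\infty)$.*

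**Proof.** Let $U$ be an unbiased estimator of zero. Fix $(\mu,\sigma)$ and put $V=(Z_1,\dots,Z_k,S)$. By (3.1) and uniqueness of Laplace transforms, the finite signed measure $D\mapsto E[U\,I\{V\in D\}]$ vanishes on all sets

$$
(z_1,\infty)\times\cdots\times(z_k,\infty)\times F,\qquad z_j\ge0,\quad F\subset[0,\infty)\text{ Borel}.
$$

These sets form a $\pi$-system that contains $(0,\infty)^k\times[0,\infty)$ and generates its Borel sets. Hence the measure is zero, that is, $E[U\mid V]=0$. By (2.3) and (2.4), $T$ is a function of $V$, so $E[U\mid T]=0$.

If $U$ is itself a function of $T$, then $U=0$ almost surely, which is completeness. Taking instead $U=\delta-\hat\theta$ gives $E[\delta\mid T]=\hat\theta$, and Jensen's inequality finishes the proof. □

**Remark 4.2.** In their completeness argument, Aban and Meerschaert (2004, Eq. (3.5)) pass from an identity between integrals over $(\mu,\infty)$ to the same identity over arbitrary Borel sets. The integrands contain the density of $X_{(k)}$, which depends on $\mu$. For $r=n$, this dependence is a constant factor on $(\mu,\infty)$, and the step is standard. For $r<n$, it needs further justification. Theorem 4.1 confirms their conclusion in every case.

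**Remark 4.3.** Suppose that only $X_{(k)},\dots,X_{(m)}$ are observed, where $k<m\le n$, and that both parameters are still unknown. Replace $\hat\sigma$ by

$$
\hat\sigma_m=\frac1{m-k}\sum_{j=k+1}^m(n-j+1)\bigl(X_{(j)}-X_{(j-1)}\bigr)=\frac{\sigma}{m-k}\sum_{j=k+1}^mZ_j,
$$

replace $S$ by $Z_1+\cdots+Z_m$, and integrate over $\mathbb R^m$ in Lemma 3.1. The proofs are otherwise unchanged, so $\hat\sigma_m$ and $X_{(k)}-a_k\hat\sigma_m$ are the UMVUE of $\sigma$ and $\mu$ based on these data. For the logarithms of a Pareto sample, $\hat\sigma_m$ is the trimmed Hill estimator of Bhattacharya et al. (2018). The case $k=1$ is the setting of Epstein and Sobel (1954).
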